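\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage[american]{babel}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tc}{T_\text{c}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf On the Horizon and the Number of Sampling Instants Required to Enforce Two-Sided Constraints on Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider trajectories spanned by $s$ basis functions that solve a stable linear differential equation. They are subject, for all $t\geq0$, to a two-sided convex constraint with the origin in its interior. We bound the effort of enforcing this constraint in terms of the group delay $\Theta$ of the all-pass filter with the same poles. For a fixed constraint set, the horizon that has to be checked equals $\max\Theta$, up to any prescribed relative error and an additive term of $O(\ln s)$ slowest time constants. The same holds in discrete time. In continuous time, after tightening the constraint by a factor $1-\epsilon$, it suffices to impose it at $O(\cL/\sqrt\epsilon)$ instants. Here $\cL$ is the smaller of the sum of the reciprocal damping ratios and $\cA\ln(es)$, where $\cA$ is the area under the decreasing envelope of $\Theta$. The same number bounds the iterations of an exchange method that adds the most violated instant and keeps all earlier ones. Conversely, if every pole is repeated, any polyhedral approximation of a symmetric scalar constraint needs at least of the order of $\cA/\sqrt\epsilon$ inequalities as $\epsilon\to0$. Neither logarithm can be removed in general.
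\end{abstract}

\section{Outline}
Muehlebach and D'Andrea \cite{MD18} approximate the constrained linear quadratic regulator problem by restricting inputs and states to the span of basis functions that solve $\dot\tau=M\tau$. The approximation has finitely many variables, but its stage constraint has to hold for all times. They show that a finite horizon and, after tightening, finitely many sampling instants are enough. How long the horizon and how numerous the instants have to be is left open, although this determines the size of the problem that is solved online. This article bounds both quantities from above and below in terms of the eigenvalues of $M$, for two-sided constraints. The lower bound on the number of instants is asymptotic in the accuracy and assumes repeated eigenvalues. The other bounds hold for every stable $M$.

Sec.~\ref{Sec:Not} introduces the assumptions and the group delay. Sec.~\ref{Sec:Main} states the results and relates them to earlier work. The proofs follow. Sec.~\ref{Sec:Hor} bounds the horizon from above. Sec.~\ref{Sec:D} and Sec.~\ref{Sec:Der} establish a pointwise Bernstein inequality for exponential sums with arbitrary stable complex exponents, which is the main technical step. Sec.~\ref{Sec:Samp} derives the sampling instants and the iteration bound from it. Sec.~\ref{Sec:Low} contains the lower bounds.

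\section{Notation}\label{Sec:Not}
Let $V$ be the real span of the basis functions $\tau=(\tau_1,\dots,\tau_s)$, which are defined on $[0,\infty)$. The parametrized regulator problem of \cite{MD18} can be written as
\begin{align}
J_s(x_0):=&\min \int_0^\infty x\T Qx+u\T Ru~\dd t \label{eq:mpc}\\
&\text{s.t.}~~\dot x=Ax+Bu,\quad x(0)=x_0,\quad x\in V^n,\quad u\in V^m,\nonumber\\
&\qquad C_\text{x}x(t)+C_\text{u}u(t)\in Z,\quad\forall t\geq0,\nonumber
\end{align}
with $Q>0$ and $R>0$. The following assumptions are made throughout.
\begin{itemize}
\item[A1)] The basis functions are linearly independent.
\item[A2)] They satisfy $\dot\tau=M\tau$ for a Hurwitz matrix $M\in\R^{s\times s}$.
\item[A3)] The set $Z\subsetneq\R^{n_c}$ is closed and convex, has the origin in its interior, and satisfies $-Z\subset\kappa Z$ for some $\kappa\geq1$.
\end{itemize}
The infinite-horizon bases of \cite{MD18} fulfill A1 and A2. Their orthonormality will not be needed. Assumption A3 is what we mean by a two-sided constraint. It holds for every compact convex neighborhood of the origin. For an interval $[a_\text{l},a_\text{u}]$ one can take the larger of $|a_\text{u}/a_\text{l}|$ and $|a_\text{l}/a_\text{u}|$ as $\kappa$.

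An element $z\in V^{n_c}$ is called a trajectory, and we study the semi-infinite constraint
\begin{equation}
z(t)\in Z,\quad\forall t\geq0.\label{eq:con}
\end{equation}
All results refer to the set of all trajectories. Hence the upper bounds apply to \eqref{eq:mpc} for any plant and cost, whereas the lower bounds do not account for the equality constraints of a particular plant.

The eigenvalues of $M$, repeated according to their multiplicity, are called poles. They are denoted by $\lambda_j=-\sigma_j+\ii\omega_j$, with $0<\sigma_1\leq\dots\leq\sigma_s$, and their damping ratios by $\zeta_j:=\sigma_j/|\lambda_j|$. The all-pass filter $\prod_j(p+\bar\lambda_j)/(p-\lambda_j)$ has the group delay
\begin{equation}
\Theta(\omega):=\sum_{j=1}^s\theta_j(\omega),\qquad\theta_j(\omega):=\frac{2\sigma_j}{\sigma_j^2+(\omega-\omega_j)^2}.
\end{equation}
This even function is familiar from system identification with rational bases, \cite{HVW}. We define
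\begin{equation}
\Theta^*:=\max_\omega\Theta(\omega),\qquad
\cA:=\int_0^\infty\max_{\omega\geq a}\Theta(\omega)~\dd a,\qquad
\cL:=\min\Big\{\sum_{j=1}^s\frac1{\zeta_j},~\cA\ln(es)\Big\}.
\end{equation}
Since $\int_0^\infty\Theta\,\dd\omega=\pi s$, we have $\cA\geq\pi s$ and $\cL\geq s$. The letters $C$ and $c$ denote positive absolute constants whose value may change from line to line. Numbered constants keep their value.

We write $\|f\|:=\max_{t\geq0}|f(t)|$. By the Cayley-Hamilton theorem and A1, $V$ is the entire solution space of the scalar differential equation with characteristic roots $\lambda_j$. The Laplace transforms $F$ of the functions $f\in V+\ii V$ are therefore exactly the strictly proper rational functions with denominator $\prod_j(p-\lambda_j)$. They satisfy
\begin{equation}
|F(q)|\leq\frac{\|f\|}{\re q}\quad\text{for }\re q>0,\qquad
f(t)=\frac1{2\pi\ii}\int_{\partial W}F(p)e^{pt}\,\dd p,\label{eq:lap}
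\end{equation}
where $W$ is any finite union of open discs that contains the poles.

Time is continuous unless stated otherwise. In \emph{discrete time}, $t$ is a non-negative integer, and A2 is replaced by $\tau(t+1)=M\tau(t)$ with all $|\lambda_j|<1$. We then set
\begin{equation}
\sigma_j:=1-|\lambda_j|,\qquad\theta_j(\omega):=\frac{1-|\lambda_j|^2}{|e^{\ii\omega}-\lambda_j|^2},
\end{equation}
order the $\sigma_j$ increasingly, and define $\Theta$ and $\Theta^*$ as before.

Let $\gamma(v):=\inf\{r>0\;|\;v\in rZ\}$ be the gauge of $Z$. It is sublinear and satisfies $\gamma(-v)\leq\kappa\gamma(v)$. Suppose that a trajectory $z$ violates \eqref{eq:con}. Then $\gamma(z(t))$ attains a maximum $\gamma^*>1$, and any maximizer $t^*$ is called a \emph{most violated instant}. Choose a subgradient $\xi$ of $\gamma$ at $z(t^*)$, so that $\xi\T v\leq\gamma(v)$ for all $v$, with equality at $z(t^*)$. The function $f:=\xi\T z/\gamma^*\in V$ satisfies
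\begin{equation}
f(t^*)=1,\qquad f(t)\leq\gamma(z(t))/\gamma^*\leq1\quad\forall t\geq0,\qquad\|f\|\leq\kappa.\label{eq:scalar}
\end{equation}
This reduces all upper bounds to statements about scalar functions.

\section{Complexity of the semi-infinite constraint}\label{Sec:Main}
\subsection{Constraint horizon}
Let $\Tc$ be the infimum of all $T\geq0$ such that every trajectory with $z(t)\in Z$ for $0\leq t\leq T$ fulfills \eqref{eq:con}.

\begin{theorem}\label{Thm:Hor}
Let A1-A3 hold, in continuous or discrete time, and let $\beta\in(0,1]$. There is a constant $K_\beta$, depending only on $\beta$, such that
\begin{equation}
(1-\beta)\Theta^*-\frac{K_\beta}{\sigma_1}~\leq~\Tc~\leq~(1+\beta)^2\Theta^*+\frac6\beta\max_{1\leq j\leq s}\frac{\ln(5\kappa j^2/\beta^2)}{\sigma_j}.\label{eq:hor}
\end{equation}
In particular,
\begin{equation}
\Tc\leq18\sum_{j=1}^s\frac1{\sigma_j}+\frac{6\ln\kappa}{\sigma_1}.\label{eq:horsimple}
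\end{equation}
\end{theorem}

Consequently, $\Tc/\Theta^*\to1$ along any sequence of problems with $\sigma_1\Theta^*/\ln(2\kappa s)\to\infty$.

The finiteness of $\Tc$ is shown in \cite[Sec.~9]{MD18}, with bounds that involve Lyapunov functions and Gram matrices. In discrete time, $\Tc$ is the admissibility index of a maximal output admissible set in the sense of Gilbert and Tan \cite{GT}. It is computed in \cite{MD19} by a sequence of linear programs. Ossareh and Kolmanovsky \cite{OK} point out that this index is not known in advance from the problem data, and give two procedures for bounding it, based on the Cayley-Hamilton theorem and on Lyapunov analysis. The upper bounds of Thm.~\ref{Thm:Hor} are in closed form. They apply to the outputs of any asymptotically stable linear system, since these are trajectories for the space $V$ defined by its minimal polynomial.

For continuous-time Laguerre functions with pole $-\sigma$ we have $\Theta^*=2s/\sigma$. This agrees to leading order with the bound $2(s-1)/\sigma$ for symmetric constraints that follows from the theory of weighted polynomials of Mhaskar and Saff \cite{MS}.

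\subsection{Global polyhedral approximation}
\begin{theorem}\label{Thm:Samp}
Let A1-A3 hold and let $\epsilon\in(0,1)$. There is a set $I_s\subset[0,\infty)$ of at most
\begin{equation}
C\,\cL\sqrt{\kappa/\epsilon}\label{eq:count}
\end{equation}
instants, depending only on the poles, $\kappa$, and $\epsilon$, such that every trajectory with $z(t)\in(1-\epsilon)Z$ for all $t\in I_s$ fulfills \eqref{eq:con}.
\end{theorem}

The set $I_s$ is constructed in Sec.~\ref{Sec:Samp}. We have not tried to optimize the constant. Let $J_s^\epsilon$ be the cost of \eqref{eq:mpc} with the tightened constraint imposed on $I_s$ only. For polyhedral $Z$ this is a quadratic program. Its solutions respect the original constraint at all times, and scaling a feasible point of \eqref{eq:mpc} by $1-\epsilon$ shows that
\begin{equation}
J_s(x_0)\leq J_s^\epsilon(x_0)\leq(1-\epsilon)^2J_s\big(x_0/(1-\epsilon)\big).
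\end{equation}
The sampled problem need not be recursively feasible. The time shifts of its solutions do, however, remain feasible for \eqref{eq:mpc}.

If all damping ratios are at least $\zeta$, then $\cL\leq s/\zeta$, regardless of how far apart or how close together the poles are. In contrast, the uniform grid that bounds the number of instants in \cite[Sec.~3.1]{MD18} grows with the product of the horizon and a Lipschitz constant. The second expression in $\cL$ is useful for lightly damped poles. For the damped Fourier basis with poles $-1+\ii j$, $|j|\leq(s-1)/2$, the sum of the reciprocal damping ratios has order $s^2$, whereas $\cA$ has order $s$.

In approximation theory, $I_s$ is called a norming set; see \cite{DKT} for a survey. Without damping, exponential sums can require norming sets whose size is exponential in $s$, \cite{KKT}. The closest earlier result known to us is due to Kro\'o \cite{Kroo}, who treats real exponents that are separated from each other. His sets have size of order $s/\sqrt\epsilon$ times a logarithm involving the largest exponent, the separation, and $\epsilon$, and they serve all exponents with these parameters at once. The set $I_s$ is adapted to the poles, but allows complex and confluent ones. For bounded-below damping ratios its size contains no logarithm.

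For the converse we allow arbitrary linear inequalities in place of samples. Let $\cK:=\{f\in V\;|\;\|f\|\leq1\}$, which corresponds to $Z=[-1,1]$. Let $N(\epsilon)$ be the smallest number of linear inequalities describing a polyhedron $P\subset V$ with $(1-\epsilon)\cK\subset P\subset\cK$.

\begin{theorem}\label{Thm:Low}
Let A1 and A2 hold, and let every pole have multiplicity at least two. Then
\begin{equation}
c\,\cA\leq\liminf_{\epsilon\to0}\sqrt\epsilon\,N(\epsilon)\leq\limsup_{\epsilon\to0}\sqrt\epsilon\,N(\epsilon)\leq C\cL\leq C\cA\ln(es).
\end{equation}
\end{theorem}

For Kautz functions, which repeat one conjugate pair with damping ratio $\zeta$, both $\cA$ and $\cL$ have order $s/\zeta$, so the bounds match. Neither restriction in Thm.~\ref{Thm:Low} can simply be dropped. For a single simple conjugate pair, $\cK$ is a planar symmetric convex body and $N(\epsilon)\leq C/\sqrt\epsilon$, although $\cA\to\infty$ as $\zeta\to0$. For fixed $\epsilon$, a covering argument bounds $N(\epsilon)$ in terms of $s$ and $\epsilon$ alone. Prop.~\ref{Prop:Log} shows that the logarithms in Thm.~\ref{Thm:Hor} and Thm.~\ref{Thm:Low} are needed in general.

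\subsection{Iterative constraint sampling}
Sampling instants can also be generated on demand, as in the exchange methods of semi-infinite programming, \cite{HK}.

\begin{theorem}\label{Thm:Iter}
Let A1-A3 hold and let $\epsilon\in(0,1)$. Let $z^1,\dots,z^N$ be trajectories that violate \eqref{eq:con}, and let $t_k$ be a most violated instant of $z^k$. If $z^k(t_l)\in(1-\epsilon)Z$ whenever $l<k$, then $N\leq C\cL\sqrt{\kappa/\epsilon}$.
\end{theorem}

Thus, an algorithm that imposes the tightened constraint at the stored instants, and adds a most violated instant whenever its solution violates \eqref{eq:con}, adds at most \eqref{eq:count} instants. No optimality of $z^k$ is required. The bound therefore holds for any objective and any further constraints. If the instants are kept from one control step to the next, it bounds the total over the lifetime of the controller.

The bound in \cite[Prop.~4.1]{MD18} has order $\epsilon^{-2}$, and depends on the initial cost gap, the smallest eigenvalue of the Hessian, and $\sup_t|\tau(t)|$. On the other hand, the algorithm analyzed there removes inactive instants and need not locate the largest violation. Thm.~\ref{Thm:Iter} does not cover these two features.

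\section{Reduction to a finite horizon}\label{Sec:Hor}
The estimates of this section and of Sec.~\ref{Sec:Der} combine contour integrals with Blaschke products. For real exponents this technique goes back at least to Newman \cite{Newman}; see also \cite{BE}.

\begin{proposition}\label{Prop:Decay}
Let A1 and A2 hold, in continuous or discrete time. For $f\in V$, $\beta\in(0,1]$, and $t\geq T:=(1+\beta)^2\Theta^*$,
\begin{equation}
|f(t)|\leq\frac{3\|f\|}{\beta^2}\sum_{j=1}^s\exp\Big(-\frac{\beta\sigma_j}6(t-T)\Big).\label{eq:decay}
\end{equation}
\end{proposition}
\begin{proof}
Let $\|f\|=1$ and $r:=(1+\beta)^{-1/2}$. Note that
\begin{equation}
\frac{1-r}{1+r}=\frac{\beta}{(1+\sqrt{1+\beta})^2}\geq\frac\beta6,\qquad
\frac{2r}{1-r^2}=\frac{2\sqrt{1+\beta}}\beta\leq\frac3\beta.\label{eq:r}
\end{equation}

Step 1): We first bound $F$ in continuous time. Let $W$ be the union of the discs $\{|p-\lambda_j|<r|p+\bar\lambda_j|\}$, whose closures lie in the open left half-plane. Fix $p=-x+\ii\omega\in\partial W$, and set $y:=\beta x$ and $\lambda_j':=2y-\bar\lambda_j$. The function $F(q)\prod_j(q-\lambda_j)/(q-\lambda_j')$ is holomorphic for $\re q\leq y$ and vanishes at infinity. By \eqref{eq:lap}, its modulus is at most $1/y$ on the line $\re q=y$, and hence at $p$. Since
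\begin{equation*}
|p-\lambda_j'|^2=|p-\lambda_j|^2+4(x+y)(\sigma_j+y)
\end{equation*}
and $|p-\lambda_j|\geq r|p+\bar\lambda_j|\geq r|y+\ii\omega-\lambda_j|$, we obtain
\begin{equation*}
\ln(y|F(p)|)\leq(x+y)\sum_j\frac{2(\sigma_j+y)}{|p-\lambda_j|^2}\leq(1+\beta)^2x\sum_j\re\frac2{y+\ii\omega-\lambda_j}.
\end{equation*}
The last sum is the value at $y+\ii\omega$ of a bounded harmonic function in the right half-plane with boundary values $\Theta$. It is therefore at most $\Theta^*$, which gives
\begin{equation}
|F(p)|\leq\frac{e^{xT}}{\beta x}.\label{eq:Fhor}
\end{equation}

Step 2): The $j$th disc has center $-\sigma_j(1+r^2)/(1-r^2)+\ii\omega_j$ and radius $2r\sigma_j/(1-r^2)$. On its boundary circle,
\begin{equation}
x\geq\frac{1-r}{1+r}\,\sigma_j,\qquad\frac1{2\pi}\oint\frac{|\dd p|}x\leq\frac{2r}{1-r^2}.\label{eq:circle}
\end{equation}
The contour $\partial W$ is contained in the union of these circles. Inserting \eqref{eq:Fhor} into \eqref{eq:lap}, and using \eqref{eq:circle} and \eqref{eq:r}, yields \eqref{eq:decay}.

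Step 3): In discrete time, let $F(p):=\sum_{t\geq0}f(t)p^{-t-1}$. This function is again strictly proper with denominator $\prod_j(p-\lambda_j)$, and $|F(q)|\leq1/(|q|-1)$ for $|q|>1$. Let $W$ be the union of the discs $\{|p-\lambda_j|<r|1-\bar\lambda_jp|\}$. For $p\in\partial W$ set $x:=1-|p|$ and $\rho:=1+\beta x$, so that $\rho|p|\leq1$ and $\rho^2-|p|^2\leq2(1+\beta)x$. The maximum principle on $|q|\leq\rho$, applied to $F(q)\prod_j\rho(q-\lambda_j)/(\rho^2-\bar\lambda_jq)$, gives
\begin{equation*}
\ln(\beta x|F(p)|)\leq\frac{\rho^2-|p|^2}2\sum_j\frac{1-|\lambda_j|^2/\rho^2}{|p-\lambda_j|^2}
\leq(1+\beta)^2x\sum_j\frac{1-|\lambda_jp|^2}{|1-\bar\lambda_jp|^2}.
\end{equation*}
The last sum is harmonic in the unit disc with boundary values $\Theta$, so \eqref{eq:Fhor} holds. On the $j$th circle we have $|p|\leq(|\lambda_j|+r)/(1+r|\lambda_j|)$, and its hyperbolic length $\oint2|\dd p|/(1-|p|^2)$ equals $4\pi r/(1-r^2)$. Hence \eqref{eq:circle} holds as well. The claim follows from $f(t)=\frac1{2\pi\ii}\int_{\partial W}F(p)p^t\,\dd p$ and $|p|^t\leq e^{-xt}$.
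\end{proof}

\begin{proof}[Proof of the upper bounds in Thm.~\ref{Thm:Hor}]
If $t$ is at least the right-hand side of \eqref{eq:hor}, then \eqref{eq:decay} gives
\begin{equation*}
|f(t)|\leq\frac{3\|f\|}{5\kappa}\sum_j\frac1{j^2}<\frac{\|f\|}\kappa
\end{equation*}
for every nonzero $f\in V$. By \eqref{eq:scalar}, such a $t$ is never a most violated instant. This proves the upper bound in \eqref{eq:hor}. For \eqref{eq:horsimple}, take $\beta=1$ and use $\Theta^*\leq2\sum_l1/\sigma_l$, $j/\sigma_j\leq\sum_l1/\sigma_l$, and $6\ln(5j^2)\leq10j$.
\end{proof}

\section{Properties D1-D4}\label{Sec:D}
We sort the poles by magnitude into the classes $\cP_k:=\{j\;|\;2^k\leq|\lambda_j|<2^{k+1}\}$. From now on $k$ ranges over the integers for which $\cP_k$ is nonempty. Let
\begin{equation}
\Theta_k:=\sum_{j\in\cP_k}\theta_j,\qquad\Theta_k^*:=\max_\omega\Theta_k(\omega),\qquad d_k:=2^k\Theta_k^*,\qquad
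L_k:=\min\Big\{\sum_{j\in\cP_k}\frac2{\zeta_j},~d_k\ln(es)\Big\}.
\end{equation}
These quantities satisfy
\begin{itemize}
\item[D1)] $\Theta_k(\omega^{(k)})\geq\Theta_k^*/9$ for some $\omega^{(k)}\in[2^{k-1},2^{k+1}]$.
\item[D2)] $\cA/40\leq\sum_kd_k\leq36\cA$.
\item[D3)] $|\cP_k|\leq3d_k$, and $\zeta_jd_k\geq1$ for all $j\in\cP_k$.
\item[D4)] $L_k\geq d_k\geq1$, $\sum_{j\in\cP_k}e^{-\zeta_jL_k}\leq1$, and $\sum_kL_k\leq36\cL$.
\end{itemize}

To prove D1, let $j\in\cP_k$. The function $\theta_j$ decreases on $[2^{k+1},\infty)$. On $[0,2^{k-1}]$ it varies by a factor of at most nine, because there $|\lambda_j|/2\leq|\ii\omega-\lambda_j|\leq3|\lambda_j|/2$. Since $\Theta_k$ is even, D1 follows.

By D1, the integrand defining $\cA$ is at least $\Theta_k^*/9$ on $[2^{k-2},2^{k-1}]$, which gives $\sum_kd_k\leq36\cA$. For $\omega\geq2^{k+2}$ and $j\in\cP_k$ we have $\omega/2\leq|\ii\omega-\lambda_j|\leq3\omega/2$, and therefore $\Theta_k(\omega)\leq9(2^{k+2}/\omega)^2\Theta_k^*$. Thus $\int_0^\infty\max_{\omega\geq a}\Theta_k(\omega)\,\dd a\leq4d_k+36d_k$, and summing over $k$ completes D2.

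Next, note that
\begin{equation}
\int_{\omega_j-\sigma_j}^{\omega_j+\sigma_j}\theta_j\,\dd\omega=\pi.\label{eq:mass}
\end{equation}
For $j\in\cP_k$ the interval of integration lies in $[-2^{k+2},2^{k+2}]$, so $\pi|\cP_k|\leq8d_k$. Moreover, $d_k\geq2^k\theta_j(\omega_j)=2^{k+1}/\sigma_j\geq1/\zeta_j$. This proves D3.

Finally, $d_k\leq2^k\sum_{j\in\cP_k}2/\sigma_j\leq\sum_{j\in\cP_k}2/\zeta_j$ shows that $L_k\geq d_k$, and $d_k\geq1$ by D3. If $L_k$ equals the first expression in its definition, the second claim of D4 follows from $e^{-y}\leq1/y$. Otherwise each of its at most $s$ terms is bounded by $1/(es)$, by D3. The last claim follows from D2.

\section{Bounds on the derivatives}\label{Sec:Der}
We spread the weights $L_k$ over all frequencies $a>0$ by setting
\begin{equation}
\Phi(a):=\sum_kL_k\,w(a/2^k),\qquad w(y):=\min\{y,1/y\}^{1/2}.
\end{equation}
The function $\ln\Phi$ is Lipschitz in $\ln a$ with constant $1/2$. In particular, $\Phi(a)/a$ decreases strictly from infinity to zero.

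The half-plane estimate of Sec.~\ref{Sec:Hor} does not distinguish between frequencies. We now replace the half-plane by a sector, in which the influence of a pole $\lambda_j$ at the point $p$ decays like $w(|p|/|\lambda_j|)$. This decay is what makes the final bound independent of the spread of the poles.

\begin{lemma}\label{Lem:Sector}
Let $f\in V$ with $\|f\|\leq1$, and let $\delta\in(0,1]$. Let $p\neq0$ satisfy $-\re p\leq\delta|p|$ and $|p-\lambda_j|\geq\sigma_j/2$ for all $j$. Then
\begin{equation}
|F(p)|\leq\frac1{\delta|p|}\exp\big(C_1\delta\,\Phi(|p|)\big).
\end{equation}
\end{lemma}
\begin{proof}
Step 1): Let $\vartheta:=\arcsin\delta$ and $U:=\{q\neq0\;|\;|\arg(-q)|<\pi/2+\vartheta\}$. Outside $U$ we have $\re q\geq\delta|q|$, and thus $|qF(q)|\leq1/\delta$. We may therefore assume $p\in U$. The function $h(q):=(-q)^\alpha$, with $\alpha:=\pi/(\pi+2\vartheta)\in[1/2,1)$, maps $U$ conformally onto the right half-plane. Hence
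\begin{equation*}
qF(q)\prod_j\frac{h(q)-h(\lambda_j)}{h(q)+\overline{h(\lambda_j)}}
\end{equation*}
is bounded and holomorphic in $U$, with boundary values of modulus at most $1/\delta$. The maximum principle gives
\begin{equation}
\ln(\delta|pF(p)|)\leq\frac12\sum_j\ln(1+G_j),\qquad G_j:=\frac{4\re h(p)\,\re h(\lambda_j)}{|h(p)-h(\lambda_j)|^2}.\label{eq:green}
\end{equation}

For $q\in U$ we have $\re h(q)=|q|^\alpha\sin\big(\alpha(\pi/2+\vartheta-|\arg(-q)|)\big)$. The angle $\pi/2+\vartheta-|\arg(-q)|$ is at most $2\vartheta\leq\pi\delta$ for $q=p$. For $q=\lambda_j$ it equals $\vartheta+\arcsin\zeta_j\leq\pi(\delta+\zeta_j)/2$. Set $u_j:=\ln(|\lambda_j|/|p|)$ and $\varphi_j:=\arg(-\lambda_j)-\arg(-p)$. Then
\begin{equation}
|h(p)-h(\lambda_j)|^2=4|p\lambda_j|^\alpha\big(\sinh^2(\alpha u_j/2)+\sin^2(\alpha\varphi_j/2)\big).\label{eq:dist}
\end{equation}
Since $\alpha\geq1/2$ and $\alpha|\varphi_j|\leq\alpha(\pi+\vartheta)\leq\pi$, it follows that
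\begin{equation}
G_j\leq C\frac{\delta(\delta+\zeta_j)}{\sinh^2(u_j/4)+\varphi_j^2}.\label{eq:G}
\end{equation}
It remains to show that the class $\cP_k$ contributes at most $C\delta d_kw(|p|/2^k)$ to the sum in \eqref{eq:green}, because $d_k\leq L_k$.

Step 2): Consider the poles of $\cP_k$ with $|u_j|\geq\ln2$. By \eqref{eq:G}, each of them satisfies $G_j\leq C\delta e^{-|u_j|/2}\leq C\delta w(|p|/2^k)$. By D3 there are at most $3d_k$ such poles, so their contribution is as required.

Step 3): Consider the poles of $\cP_k$ with $|u_j|<\ln2$. They can exist only if $1/2<|p|/2^k<4$. Set $y:=\delta|p|$, $\omega:=\im p$, and $\rho_j:=|p-\lambda_j|$. The identity \eqref{eq:dist} with exponent one in place of $\alpha$ shows that $\rho_j^2\leq C|p|^2(\sinh^2(u_j/4)+\varphi_j^2)$. Furthermore, $|p|\zeta_j\leq2\sigma_j$ and $|\ii\omega-\lambda_j|\leq\sigma_j+\rho_j\leq3\rho_j$. Therefore \eqref{eq:G} gives
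\begin{equation*}
G_j\leq C\frac{y^2+y\sigma_j}{\rho_j^2},\qquad
\ln(1+G_j)\leq\ln\Big(1+C\frac{y^2}{\rho_j^2}\Big)+Cy\,\theta_j(\omega).
\end{equation*}
The second terms sum to at most $Cy\Theta_k^*$.

For the first terms we count the poles near $p$. If $\rho_j\leq\rho$, then $\sigma_j\leq2\rho$, and the interval in \eqref{eq:mass} lies in $[\omega-3\rho,\omega+3\rho]$. Hence at most $6\rho\Theta_k^*/\pi$ poles of $\cP_k$ satisfy $\rho_j\leq\rho$, and the $l$th smallest distance $\rho_j$ is at least $l/(2\Theta_k^*)$. Since
\begin{equation*}
\sum_{l\geq1}\ln(1+X^2/l^2)\leq\int_0^\infty\ln(1+X^2/v^2)\,\dd v=\pi X,\qquad X\geq0,
\end{equation*}
the first terms also sum to at most $Cy\Theta_k^*$. Finally, $y\Theta_k^*=\delta d_k|p|/2^k\leq C\delta d_kw(|p|/2^k)$.
\end{proof}

Let $C_0:=\max\{48,4C_1\}$. For $t>0$ we define $a(t)>0$ as the unique solution of
\begin{equation}
t=C_0\,\Phi(a)/a.\label{eq:a}
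\end{equation}
The next proposition shows that $a(t)$ acts as the bandwidth of $V$ at time $t$.

\begin{proposition}\label{Prop:Bern}
Let A1 and A2 hold. For all $f\in V$ and $t>0$,
\begin{equation}
|\dot f(t)|\leq C\,a(t)\,\|f\|,\qquad|\ddot f(t)|\leq C\,a(t)^2\,\|f\|.
\end{equation}
\end{proposition}
\begin{proof}
Let $\|f\|=1$ and fix $t_0>0$. Write $a:=a(t_0)$ and $\mu:=at_0=C_0\Phi(a)$. We apply \eqref{eq:lap} with
\begin{equation*}
W:=\{|p|<a\}\cup\bigcup_j\{|p-\lambda_j|<\sigma_j/2\}.
\end{equation*}
Every $p\in\partial W$ satisfies $|p|\geq a$ and $|p-\lambda_j|\geq\sigma_j/2$ for all $j$. Split $f=f_1+f_2$, where $f_1$ is the integral over the part of $\partial W$ on the circle $|p|=a$. We first show that $f_2$ has decayed by the time $t_0/2$, and then that $f_1$ is bounded on a complex disc of radius $1/a$ around $t_0$.

Step 1): Let $p\in\partial W$ lie on the circle around $\lambda_j$, with $j\in\cP_k$, and let $R_k:=2^k/a$. Then $x:=-\re p\geq\sigma_j/2$ and $a\leq|p|\leq3|\lambda_j|/2\leq3aR_k$. In particular, $R_k\geq1/3$. Lemma~\ref{Lem:Sector} with $\delta=x/|p|$, together with $\Phi(|p|)/|p|\leq\Phi(a)/a$, gives $|F(p)|\leq e^{xt_0/4}/x$. The circle has length $\pi\sigma_j$. Hence, for $t\geq t_0/2$ and $l=0,1,2$,
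\begin{equation*}
|f_2^{(l)}(t)|\leq\sum_{k:\,R_k\geq1/3}(3aR_k)^l\sum_{j\in\cP_k}e^{-\sigma_jt_0/8}.
\end{equation*}
We have $\sigma_j\geq\zeta_j2^k$ and $\Phi(a)\geq L_kw(R_k)$, as well as $R_kw(R_k)\geq\sqrt{R_k}/3$ for $R_k\geq1/3$. Therefore
\begin{equation*}
\frac{\sigma_jt_0}8\geq\frac{C_0}8\,\zeta_jL_k\,R_kw(R_k)\geq\zeta_jL_k\cdot2\sqrt{R_k}\geq\zeta_jL_k+2\sqrt{R_k}-1.
\end{equation*}
The last step uses that both factors are at least one, by D3 and D4. Applying D4 once more, and noting that the $R_k$ belong to a geometric progression with ratio two, we obtain
\begin{equation}
|f_2^{(l)}(t)|\leq a^l\sum_{k:\,R_k\geq1/3}(3R_k)^le^{1-2\sqrt{R_k}}\leq Ca^l,\qquad t\geq t_0/2,\quad l=0,1,2.\label{eq:f2}
\end{equation}

Step 2): The function $f_1$ is entire. Lemma~\ref{Lem:Sector} with $\delta=1$ gives $|f_1(v)|\leq e^{\mu+a|v|}$ for all complex $v$. We claim that
\begin{equation}
|f_1(v)|\leq C\qquad\text{for }|v-t_0|\leq1/a.\label{eq:f1}
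\end{equation}
For $\mu\leq4$ this is immediate, so let $\mu>4$. On the disc $|v-t_0|\leq t_0/2$ we have $|f_1|\leq e^{5\mu/2}$. On its real diameter, $|f_1|\leq|f|+|f_2|\leq C$ by \eqref{eq:f2}.

In the upper half of the unit disc, the harmonic measure of the circular arc at a point $v'$ is $\frac2\pi\arg\frac{1+v'}{1-v'}\leq\frac4\pi|v'|$. After translation and scaling, the points in \eqref{eq:f1} have $|v'|\leq2/\mu$. The two-constants theorem \cite{Ransford}, that is, the maximum principle for the subharmonic function $\ln|f_1|$, applied in each half-disc gives
\begin{equation*}
\ln|f_1(v)|\leq C+\frac{5\mu}2\cdot\frac8{\pi\mu}.
\end{equation*}
This proves \eqref{eq:f1}.

Step 3): Cauchy's estimates and \eqref{eq:f1} yield $|f_1^{(l)}(t_0)|\leq Ca^l$ for $l=1,2$. Adding \eqref{eq:f2} proves the proposition.
\end{proof}

\section{Choice of the sampling instants}\label{Sec:Samp}
The sampling instants will be equally spaced with respect to the strictly increasing function
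\begin{equation}
\phi(t):=\int_0^t\big(\mu(r)+\sqrt{\mu(r)}\big)\frac{\dd r}r,\qquad\mu(t):=t\,a(t).
\end{equation}
The square root accounts for the time spans between widely separated time constants, where $\mu$ is small.

\begin{lemma}\label{Lem:Clock}
It holds that $\phi(\infty)\leq C\cL$. If $f\in V$ and $\dot f(t^*)=0$ for some $t^*>0$, then
\begin{equation}
|f(t)-f(t^*)|\leq C_2\|f\|\,\big(\phi(t)-\phi(t^*)\big)^2,\quad\forall t\geq0.\label{eq:drop}
\end{equation}
\end{lemma}
\begin{proof}
The derivative $\chi:=\dd\ln\Phi/\dd\ln a$ exists except at finitely many points, and lies in $[-1/2,1/2]$. By \eqref{eq:a}, $\dd\ln t/\dd\ln a=\chi-1$ and $\mu=C_0\Phi(a)$. Changing variables, and using $\int_0^\infty w(y)\,\dd y/y=4$ and $\int_0^\infty\sqrt{w(y)}\,\dd y/y=8$, we obtain
\begin{equation*}
\phi(\infty)\leq\frac32\int_0^\infty\Big(C_0\Phi(a)+\sqrt{C_0\Phi(a)}\Big)\frac{\dd a}a\leq C\sum_k\big(L_k+\sqrt{L_k}\big)\leq C\cL,
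\end{equation*}
where the last step follows from D4.

For \eqref{eq:drop}, let $\|f\|=1$. By continuity we may assume $t>0$. Set $g(y):=f(e^y)$ and $\nu(y):=\mu(e^y)+\sqrt{\mu(e^y)}$. Prop.~\ref{Prop:Bern} gives $|g'|+|g''|\leq C(\mu+\mu^2)\leq C\nu^2$. Since $\dd\ln\mu/\dd\ln t=\chi/(\chi-1)\in[-1,1/3]$, the function $\ln\nu$ is Lipschitz with constant one.

Let $Y$ be the interval between $\ln t^*$ and $\ln t$, and let $\bar\nu:=\max_Y\nu$. Then
\begin{equation*}
\Delta:=|\phi(t)-\phi(t^*)|=\int_Y\nu\,\dd y\geq\frac{\bar\nu}e\min\{|Y|,1\}.
\end{equation*}
If $|Y|\leq1$, Taylor's theorem and $g'(\ln t^*)=0$ give $|f(t)-f(t^*)|\leq C\bar\nu^2|Y|^2\leq C\Delta^2$. If $|Y|>1$, integrating $g'$ gives $|f(t)-f(t^*)|\leq C\bar\nu\Delta\leq C\Delta^2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{Thm:Samp} and Thm.~\ref{Thm:Iter}]
Let $\Delta_\epsilon:=\sqrt{\epsilon/(C_2\kappa)}$. Suppose that $z$ violates \eqref{eq:con} and has a most violated instant $t^*>0$. The function $f$ in \eqref{eq:scalar} satisfies $\dot f(t^*)=0$, and $f(t)<1-\epsilon$ whenever $z(t)\in(1-\epsilon)Z$. By \eqref{eq:drop},
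\begin{equation}
z(t)\in(1-\epsilon)Z\quad\Longrightarrow\quad|\phi(t)-\phi(t^*)|>\Delta_\epsilon.\label{eq:sep}
\end{equation}

Define
\begin{equation}
I_s:=\{t\geq0\;|\;\phi(t)\text{ is an integer multiple of }\Delta_\epsilon\}.
\end{equation}
This set contains zero and has at most $1+\phi(\infty)/\Delta_\epsilon$ elements. Suppose that $z$ fulfills the tightened constraint on $I_s$ and violates \eqref{eq:con}. Then $t^*>0$, and some $t\in I_s$ satisfies $|\phi(t)-\phi(t^*)|<\Delta_\epsilon$. This contradicts \eqref{eq:sep}.

In the situation of Thm.~\ref{Thm:Iter}, at most one of the instants $t_k$ is zero. By \eqref{eq:sep}, the values of $\phi$ at the others differ pairwise by more than $\Delta_\epsilon$. Hence $N\leq2+\phi(\infty)/\Delta_\epsilon$. Both counts are bounded by \eqref{eq:count}, by Lemma~\ref{Lem:Clock} and $\cL\geq1$.
\end{proof}

\section{Lower bounds}\label{Sec:Low}
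\subsection{Functions with a late peak}
The following lemma constructs an oscillation of frequency $\omega$ that peaks only after most of the group delay has elapsed.

\begin{lemma}\label{Lem:Packet}
For each $\beta\in(0,1)$ there is a constant $K_\beta$ with the following property. Let $\cP\subset\{1,\dots,s\}$ be nonempty, let $\omega\in\R$, and set $D:=\sum_{j\in\cP}\theta_j(\omega)$ and $\sigma:=\min_{j\in\cP}\sigma_j$. If $\sigma D\geq K_\beta$, there is $g\in V$ with $\max_tg(t)=\|g\|=1$ such that every maximizer $t$ of $|g|$ satisfies
\begin{equation}
t\geq(1-\beta)D,\qquad|\ddot g(t)|^{1/2}\geq|\omega|-1/D.\label{eq:packet}
\end{equation}
Without the second inequality, the statement also holds in discrete time.
\end{lemma}
\begin{proof}
It suffices to show that the conclusion eventually holds along any sequence of data with $\sigma D\to\infty$.

Step 1): Each term $\theta_j(\omega)$ is at most $2/\sigma=o(D)$. We can therefore split $\cP$ into four groups whose shares of $D$ converge to $1-\beta$, $\beta/3$, $\beta/3$, and $\beta/3$. Let $B_0,\dots,B_3$ be the products of the factors $(p+\bar\lambda_j)/(p-\lambda_j)$ over these groups, normalized by $B_l(\ii\omega)=1$. The function
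\begin{equation}
F(p):=\frac{B_0(p)}{D^2}\prod_{l=1}^3\frac{1-B_l(p)}{p-\ii\omega}\label{eq:F}
\end{equation}
is strictly proper, and its singularity at $\ii\omega$ is removable. It is thus the transform of some $f\in V+\ii V$. Write $f(t)=e^{\ii\omega t}E(t/D)$. Fourier inversion gives
\begin{equation*}
E(y)=\frac1{2\pi}\int_\R H(v)e^{\ii vy}\,\dd v,\qquad H(v):=\frac1DF(\ii\omega+\ii v/D).
\end{equation*}

Step 2): On the imaginary axis, $B_l$ has modulus one, and the derivative of its phase is minus the sum of the $\theta_j$ in its group. Moreover, $|(\ln\theta_j)'|\leq1/\sigma$. Between $\omega$ and $\omega+v/D$, each $\theta_j$ therefore changes by a factor of at most $e^{|v|/(\sigma D)}$. It follows that, for each $v\neq0$,
\begin{equation*}
H(v)\to e^{-\ii(1-\beta)v}\Big(\frac{1-e^{-\ii\beta v/3}}{\ii v}\Big)^3.
\end{equation*}
Once $\sigma D\geq1$, we also have $|1-B_l|\leq e|v|$ for $|v|\leq1$ and $|1-B_l|\leq2$ for all $v$. Hence $|H(v)|\leq C(1+|v|)^{-3}$.

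By dominated convergence, $E$ and $E'$ converge uniformly to $S$ and $S'$, where $S$ is the threefold convolution of the indicator function of $[0,\beta/3]$, shifted by $1-\beta$. This quadratic spline is non-negative, and has the unique maximizer $1-\beta/2$, at which $S'=0$. Eventually, every maximizer $y$ of $|E|$ therefore satisfies $y\geq1-\beta$ and $|E'(y)|\leq|E(y)|$.

Step 3): Multiply $f$ by a complex constant such that $\|f\|=1$ and $f$ takes the value one, and let $g:=\re f$. A maximizer $t$ of $|g|$ is also a maximizer of $|f|$, which gives the first inequality in \eqref{eq:packet}. Near $t$, write $f=\pm\rho e^{\ii\psi}$ with $\rho(t)=1$ and $\psi(t)=0$. Then $\dot\rho(t)=0$, $\ddot\rho(t)\leq0$, and $|\dot\psi(t)-\omega|\leq1/D$. The second inequality follows from $\pm\ddot g(t)=\ddot\rho(t)-\dot\psi(t)^2$.

Step 4): In discrete time we use the factors $(1-\bar\lambda_jp)/(p-\lambda_j)$, and replace $\ii\omega$ by $e^{\ii\omega}$ in the normalization and in \eqref{eq:F}. Here $\theta_j\leq2/\sigma$, $|(\ln\theta_j)'|\leq2/\sigma$, and $D\geq\sigma D\to\infty$. The inversion integral runs over $p=e^{\ii(\omega+v/D)}$ with $|v|\leq\pi D$. Up to a constant of modulus one, the denominator $\ii v$ is replaced by $D(e^{\ii v/D}-1)$, which converges to $\ii v$ and has modulus at least $2|v|/\pi$. As in Step 2, $|f(t)|-S((t+1)/D)\to0$ uniformly in $t$. The first inequality in \eqref{eq:packet} follows as in Step 3.
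\end{proof}

\begin{proof}[Proof of the lower bound in Thm.~\ref{Thm:Hor}]
The bound is trivial if $\beta=1$ or $\sigma_1\Theta^*<K_\beta$. Otherwise, apply Lemma~\ref{Lem:Packet} to all poles and a maximizer $\omega$ of $\Theta$. Since $Z\neq\R^{n_c}$, there is a vector $v$ with $\gamma(v)=1\geq\gamma(-v)$. For $0\leq T<(1-\beta)\Theta^*$, the maximum of $|g|$ over $[0,T]$ is less than one. For small $\delta>0$, the trajectory $(1+\delta)g\,v$ therefore stays in $Z$ up to time $T$ and violates \eqref{eq:con}.
\end{proof}

\subsection{Number of inequalities}
\begin{lemma}\label{Lem:Facets}
Let finitely many nonzero functions $g_k\in V$ and numbers $T_k,b_k>0$ be given. Suppose that every maximizer $t$ of $|g_k|$ satisfies $t>T_k$ and $|\ddot g_k(t)|>b_k^2\|g_k\|$. Let $b(r):=\max\{b_k\;|\;T_k\geq r\}$, with $b(r):=0$ if this set is empty. Then
\begin{equation}
\liminf_{\epsilon\to0}\sqrt\epsilon\,N(\epsilon)\geq\frac1{14}\int_0^\infty b(r)\,\dd r.
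\end{equation}
\end{lemma}
\begin{proof}
Step 1): The hypothesis persists under small perturbations of $g_k$ in $V$, because the perturbed maximizers stay close to the set of original ones. A norm on $V$ is differentiable almost everywhere, so we may assume that $\|\cdot\|$ is differentiable at each $g_k$.

Then $|g_k|$ has only one maximizer. Indeed, two maximizers $t<t'$ would define the same supporting functional, so that $|f(t)|=|f(t')|$ for all $f\in V$. Since $V$ is invariant under time shifts, $|f|$ would be periodic on $[t,\infty)$. This is impossible for a nonzero analytic function that decays.

We normalize $g_k(t_k)=\|g_k\|=1$, where $t_k$ is the maximizer. By Taylor's theorem, for all sufficiently small $\epsilon$,
\begin{equation}
|g_k(t)|\geq1-2\epsilon\quad\Longrightarrow\quad|t-t_k|\leq3\sqrt\epsilon/b_k.\label{eq:narrow}
\end{equation}

Step 2): For $r>0$ with $b(r)>0$, choose $k$ with $T_k\geq r$ and $b_k=b(r)$. The shifted function $f_r(t):=g_k(t+t_k-r)$ lies in $V$ and has norm one. By \eqref{eq:narrow}, $|f_r|<1-2\epsilon$ outside the interval $Y_r:=\{t\geq0\;|\;|t-r|\leq3\sqrt\epsilon/b(r)\}$. The function $b$ has finitely many steps. For small $\epsilon$ we can therefore select at least $\frac1{7\sqrt\epsilon}\int b\,\dd r$ values of $r$ whose intervals $Y_r$ are pairwise disjoint.

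Step 3): Let $P$ be a polyhedron with $(1-\epsilon)\cK\subset P\subset\cK$. Its inequalities can be written as $\ell_i(f)\leq1-\epsilon$, where the functionals $\ell_i$ have norm at most one. By the Hahn-Banach and Riesz theorems, $\ell_i(f)=\int f\,\dd m_i$ for signed measures $m_i$ on $[0,\infty)$ with total variation at most one.

Each $f_r$ lies on the boundary of $\cK$, and hence outside the interior of $P$. For some $i$ we thus have
\begin{equation*}
1-\epsilon\leq\ell_i(f_r)\leq|m_i|(Y_r)+(1-2\epsilon)\big(1-|m_i|(Y_r)\big),
\end{equation*}
that is, $|m_i|(Y_r)\geq1/2$. A single measure has this property for at most two disjoint intervals. The number of inequalities is therefore at least half the number of selected intervals.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{Thm:Low}]
The upper bound follows from Thm.~\ref{Thm:Samp}, with two inequalities per instant. For the lower bound, let $K:=\max\{8,K_{1/2}\}$. For each class $\cP_k$, let $D_k:=\Theta_k(\omega^{(k)})$ with $\omega^{(k)}$ as in D1. We construct $g_k$ that fulfills the hypothesis of Lemma~\ref{Lem:Facets} with
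\begin{equation*}
T_k:=D_k/K,\qquad b_k:=2^{k-3}.
\end{equation*}
Let $\lambda=-\sigma+\ii\omega'$ be a pole of the class for which $\sigma$ is smallest.

If $\sigma D_k<K$, take $g_k(t):=te^{-\sigma t}\cos(\omega'(t-1/\sigma))$. This function lies in $V$ because $\lambda$ is repeated. The only maximizer of $|g_k|$ is $1/\sigma>T_k$, and there $|\ddot g_k|=|\lambda|^2\|g_k\|>b_k^2\|g_k\|$.

If $\sigma D_k\geq K$, apply Lemma~\ref{Lem:Packet} to $\cP_k$, $\omega^{(k)}$, and $\beta=1/2$. The maximizers satisfy $t\geq D_k/2>T_k$. Moreover, $1/D_k\leq\sigma/8\leq2^{k-2}$, so that $\omega^{(k)}-1/D_k\geq2^{k-2}>b_k$.

The $b_k$ are distinct powers of two, so the largest element of any subset is at least half of the sum over that subset. With D1 and D2 this gives
\begin{equation*}
\int_0^\infty b(r)\,\dd r\geq\frac12\sum_kb_kT_k\geq\frac1{144K}\sum_kd_k\geq c\,\cA,
\end{equation*}
and Lemma~\ref{Lem:Facets} completes the proof.
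\end{proof}

\subsection{Necessity of the logarithms}
Many modes with irregularly spaced frequencies can nearly cancel for some time and then add up. A similar probabilistic construction is used in \cite{KKT} for trigonometric polynomials.

\begin{proposition}\label{Prop:Log}
For every sufficiently large $s$ divisible by four, there are basis functions fulfilling A1 and A2, with all poles double and all $\sigma_j=1$, such that, for $Z=[-1,1]$,
\begin{equation*}
\Theta^*\leq C,\qquad\cA\leq Cs,\qquad\Tc\geq c\ln s,\qquad\liminf_{\epsilon\to0}\sqrt\epsilon\,N(\epsilon)\geq c\,s\ln s.
\end{equation*}
\end{proposition}
\begin{proof}
Let $r:=s/4$, and take the double poles $-1\pm\ii\Omega_j$ with $\Omega_j\in(j,j+1)$, $j=r,\dots,2r-1$. For any such choice $\Theta^*\leq C$, and D2 gives $\cA\leq Cr$. Let $t_0:=\frac13\ln r$ and
\begin{equation*}
g(t):=e^{-(t-t_0)}X(t-t_0),\qquad X(u):=\frac1r\sum_j\cos(\Omega_ju).
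\end{equation*}
Then $g\in V$ and $g(t_0)=1$.

Draw the $\Omega_j$ independently and uniformly from their intervals. The mean of $X(u)$ is $\psi(ru)$, where $\psi(v):=\int_1^2\cos(yv)\,\dd y$. Both $X$ and its mean have Lipschitz constant at most $2r$. Hoeffding's inequality and a union bound over a grid with spacing $r^{-2}$ show that, for large $r$, some choice satisfies $|X(u)-\psi(ru)|\leq r^{-2/5}$ for all $|u|\leq t_0$. For this choice,
\begin{equation*}
|g(t_0+u)|\leq e^{-u}|\psi(ru)|+r^{-1/15}\quad\text{for }|u|\leq t_0,\qquad|g(t_0+u)|\leq r^{-1/3}\quad\text{for }u>t_0.
\end{equation*}

Since $|\psi(v)|\leq2/|v|$, the function $g(t_0+u)$ tends to zero uniformly on $\{u\geq-t_0\;|\;|u|\geq r^{-1/2}\}$ as $r\to\infty$. For $|u|<r^{-1/2}$ we have $|g(t_0+u)|\leq|\psi(ru)|+o(1)$, and $|\psi|$ is bounded away from one outside any neighborhood of zero. Every maximizer $t_0+u$ of $|g|$ therefore satisfies $ru=o(1)$. At such a point, $g=1+o(1)$ and
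\begin{equation*}
-\ddot g=(1+o(1))\frac1r\sum_j\Omega_j^2\geq(1+o(1))\,r^2.
\end{equation*}
For large $r$ all maximizers exceed $t_0/2$. As in the proof of Thm.~\ref{Thm:Hor}, this gives $\Tc\geq t_0/2$. Lemma~\ref{Lem:Facets}, applied to the single function $g$ with $T_1=t_0/2$ and $b_1=r/2$, gives the last claim.
\end{proof}

\end{document}
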